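# Identification of a Kalman Filter under Model Mismatch: How Bad Can Local Solutions Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear model is exact, the prediction error objective for its Kalman gain is asymptotically unimodal. This paper determines how much a local solution can lose when the model describes the spectrum of the data only up to a small relative error $\delta$. For a model of order $n$, we prove that every stationary point of the limiting likelihood criterion is within $ne^{-c/\delta}$ of the global minimum. The bound allows several outputs and involves no condition number or stability margin. We then prove that it is attained, up to the constant in the exponent, for every single-output model of large order with a well-damped filter. A perturbation of the noise spectrum of size $\delta$ creates a strict local minimizer whose prediction error variance is $\exp(ne^{-c'/\delta})$ times the optimal one. Thus, under arbitrarily small mismatch, tuning the gain alone can fail by an arbitrarily large factor, even though the residuals remain nearly white.

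**Keywords:** Linear system identification, Kalman filtering, Model mismatch, Local minimizers, Optimization.

## 1. Introduction

A model-based controller needs a state estimator, and for a linear model this is usually a Kalman filter. The noise statistics that determine its gain are rarely known, so the gain is commonly fitted to data by the Prediction Error Method (PEM) or by maximum likelihood (Ljung, 1999). The fitting problem is non-convex, and a solver returns only a local solution. Simpson and Diehl (2026) showed that this does no harm when the model is exact, because the true gain is then the only stationary point of the limiting objective. They concluded that gain tuning is not a source of troublesome local minimizers, and they left the effect of model mismatch open. Since no model is exact, one needs to know how much worse than the best gain a local solution can be when the model is slightly wrong.

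This paper answers that question. Consider any single-output model of order $n$ whose Kalman filter has poles $\lambda_1,\dots,\lambda_n$, and put $\nu=\sum_i(1-|\lambda_i|)$. For small $\delta$ and $\nu\ge e^{c_2/\delta}$, we show that

$$
\nu\,e^{-c_2/\delta}\;\le\;\sup\,\log\frac{\text{error variance of a local minimizer}}{\text{error variance of the best gain}}\;\le\; n\,e^{-c_1/\delta}. \tag{1}
$$

The supremum is over all perturbations of the noise spectrum of relative size $\delta$ and all local minimizers, and $c_1,c_2$ are absolute constants. The upper bound needs no condition on $\nu$ and extends to several outputs. At a fixed order, the loss is therefore smaller than every power of $\delta$. At a fixed mismatch, however small, *the variance ratio can grow exponentially with the order*.

For exact models, unimodality goes back to Åström and Söderström (1974) for ARMA processes and to Stoica and Söderström (1982) for vector moving averages. Global convergence of gradient methods for the gain was proved by Talebi et al. (2023) and by Belabbas and Olshevsky (2025). Zheng and Tang (2026) exclude spurious local minima in full-order LQG control. In these works the class being searched contains the optimal filter or controller. For misspecified low-order models, it is known that minimizers need not be unique (Kabaila, 1983; Tanaka, n.d.). We know of no published result that gives either side of (1).

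**Outline of this paper.** Sections 2 and 3 define the mismatch and the criterion. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 treats uniqueness and residual whiteness, and Section 7 concludes.

**Notation.** The variable $z$ denotes the delay operator and also a complex number, with $z=e^{i\omega}$ on the unit circle. Integrals $\int$ and measures $|\mathcal E|$ refer to normalized arc length. We write $H^2$ for the Hardy space of the unit disc and $\mathsf P$ for the projection that keeps the Fourier coefficients of index $\ge0$. For a matrix function, $\|X\|$ is the pointwise operator norm and $\|X\|_p^p=\int\operatorname{Tr}(X^*X)^{p/2}$. Trigonometric polynomials are extended off the circle as Laurent polynomials. All constants in $O(\cdot)$ are absolute.

## 2. Problem Statement

We are given real matrices $(A,B,C)$ with $n$ states and $q$ outputs, and data $(u_k,y_k)$. A gain $L\in\mathbb R^{n\times q}$ defines the predictor

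$$
\hat x_{k+1}=A\hat x_k+Bu_k+Le_k(L),\qquad e_k(L)=y_k-C\hat x_k, \tag{2}
$$

where $\hat x_0$ does not depend on $L$. Put $F_L=A-LC$ and $\mathcal S=\{L:\rho(F_L)<1\}$.

**Assumption 1 (Mismatch at most $\delta$).**

a) The pair $(A,C)$ is observable.

b) For some $L^\star\in\mathcal S$, the residuals $e_k=e_k(L^\star)$ have a spectral density $\Phi$. That is, almost surely, $\frac1N\sum_{k=1}^Ne_{k+j}e_k^\top\to\int z^{-j}\Phi$ for all $j\ge0$.

c) For some constant matrix $S^\star\succ0$ and some $\delta\in(0,1)$,
$$(1-\delta)\Phi\preceq S^\star\preceq(1+\delta)\Phi\quad\text{on the unit circle.}$$

An exact model has $\Phi=S^\star$, and $L^\star$ is then its Kalman gain. Assumption 1 only asks that some gain makes the residuals approximately white. The mismatch may come from coloured noise, errors in $(A,B,C)$ or neglected dynamics. Feedback is allowed, and $A$ need not be stable.

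With $\lambda_1,\dots,\lambda_n$ the eigenvalues of $F_{L^\star}$, define the stability margin and the total damping by

$$
\eta=1-\max_i|\lambda_i|,\qquad \nu=\sum_{i=1}^n(1-|\lambda_i|)\in[\eta n,n].
$$

## 3. The prediction error method

We use the Gaussian likelihood criterion with the innovation covariance eliminated:

$$
\underset{L\in\mathcal S}{\text{minimize}}\quad J_N(L)=\log\det\Big(\frac1N\sum_{k=1}^Ne_k(L)e_k(L)^\top\Big).
$$

For $q=1$, this is the logarithm of the usual least-squares PEM objective.

Subtracting two copies of (2) gives $e(L)=U_{L,L'}\,e(L')$, where

$$
U_{L,L'}=I+zC(I-zF_L)^{-1}(L'-L).
$$

Consequently $U_{L,L'}U_{L',L''}=U_{L,L''}$. With $a_L(z)=\det(I-zF_L)$, the matrix determinant lemma gives

$$
\det U_{L,L'}=a_{L'}/a_L. \tag{3}
$$

Write $G_L=U_{L,L^\star}$ and $a_\star=a_{L^\star}$. The residual covariance, the limiting criterion and the spectrum that the gain $L$ attributes to $e_k$ are

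$$
S(L)=\int G_L\Phi G_L^*,\qquad \bar J(L)=\log\det S(L),\qquad \Phi_L=G_L^{-1}S(L)G_L^{-*}.
$$

A change of output coordinates preserves Assumption 1 and shifts $\bar J$ by a constant.

**Lemma 1 (Convergence and existence).** *Almost surely, $J_N$ and its first two derivatives converge to those of $\bar J$, uniformly on compact subsets of $\mathcal S$. Moreover, $\bar J$ attains its minimum on $\mathcal S$.*

See the Appendix for the proof. We will also use the Blaschke product $\mathcal B(z)=z^na_\star(1/z)/a_\star(z)$, whose zeros are the $\lambda_i$. In the disc, each of its factors has modulus at least $(|z|-|\lambda_i|)/(1-|\lambda_i||z|)\ge1-2(1-|z|)/\eta$. Hence

$$
|\mathcal B(z)|\ge\tfrac12\qquad\text{for }1-\tfrac{\eta}{4n}\le|z|\le1. \tag{4}
$$

## 4. Accuracy of local solutions

We first show that a stationary gain fits the spectrum well outside an exponentially small set of frequencies. We then bound the contribution of that set to the criterion.

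We use the matrix version of the M. Riesz theorem (Randrianantoanina, 1998): there is an absolute $k_0\ge1$ such that $\|\mathsf PX\|_p\le k_0p\|X\|_p$ for all $p\ge2$ and all matrix sizes. In this section, $p=1/(100k_0\delta)$.

**Lemma 2 (Structure of stationary points).** *Let $L\in\mathcal S$ be stationary for $\bar J$, and choose output coordinates with $S(L)=I$. Put $\Psi=G_L\Phi G_L^*$ and $\Gamma=\mathsf P(\Psi-I)$, so that $\Psi=I+\Gamma+\Gamma^*$.*

*(i) Let $T=U_{L,L'}S'U_{L,L'}^*$, with $L'\in\mathcal S$ and a constant $S'\succ0$. Then $\operatorname{Tr}(\Gamma(T-I))$ belongs to $H^2$ and vanishes at $0$.*

*(ii) If $p\ge2$, then $\|\Gamma\|_p\le q^{1/p}/98$. The set $\mathcal E_L=\{\|\Gamma\|>1/40\}$ has measure at most $q2^{-p}$, and outside it*
$$0.95\,\Phi_L\preceq\Phi\preceq1.05\,\Phi_L.$$

**Proof.** Consider the space
$$\mathcal K=\{v+zC(I-zF_L)^{-1}x:\ v\in\mathbb C^q,\ x\in\mathbb C^n\}.$$
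It is finite-dimensional and invariant under the backward shift $f\mapsto(f-f(0))/z$. By the Beurling–Lax theorem (Lax, 1959), its orthogonal complement in $H^2(\mathbb C^q)$ is $\Theta H^2(\mathbb C^q)$, where $\Theta$ is a bounded analytic $q\times q$ function that is unitary on the circle. Since $\mathcal K$ contains the constants, $\Theta(0)=0$.

We have $G_{L+\Delta}=(I+Z)^{-1}G_L$ with $Z=zC(I-zF_L)^{-1}\Delta$. The derivative of $\bar J$ in the direction $\Delta$ is thus $-2\int\operatorname{Tr}(Z\Psi)$, the integral being real by conjugate symmetry. It vanishes for every $\Delta$, and $\int\Gamma=0$. So the columns of $\Gamma$ are orthogonal to $\mathcal K$, and $\Gamma=\Theta X$ with $X\in H^2$.

The columns of $U_{L,L'}$ lie in $\mathcal K$. Therefore $\Theta^*U_{L,L'}$ has only negative Fourier modes, and the same is true of $\Theta^*T$ and $\Theta^*$. It follows that $(T-I)\Theta$ is bounded, analytic and zero at $0$. Since $\operatorname{Tr}(\Gamma(T-I))=\operatorname{Tr}(X(T-I)\Theta)$, this proves (i).

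Now take $T=R:=G_LS^\star G_L^*$. We have $\mathsf P(\Theta^*R)=0$ and $\mathsf P(\Theta^*\Psi)=X$, so

$$
\Gamma=\Theta\,\mathsf P\big(\Theta^*(\Psi-R)\big).
$$

By Assumption 1c, $\Psi-R=\delta\Psi^{1/2}W\Psi^{1/2}$ with $\|W\|\le1$. Hölder's inequality gives $\|\Psi-R\|_p\le\delta\|\Psi\|_p<\infty$. Hence

$$
\|\Gamma\|_p\le k_0p\delta\,\big(q^{1/p}+2\|\Gamma\|_p\big),
$$

which is the norm bound in (ii). Markov's inequality gives the bound on $|\mathcal E_L|$, and $\|\Psi-I\|\le0.05$ outside $\mathcal E_L$. ∎

This leads to the first main result.

**Theorem 3 (Every stationary point is nearly optimal).** *There is an absolute $c_1>0$ such that, under Assumption 1 with $\delta\log(2q)\le c_1$, every stationary point $L\in\mathcal S$ of $\bar J$ satisfies*

$$
\bar J(L)-\min_{\mathcal S}\bar J\le n\,e^{-c_1/\delta}.
$$

**Proof.** Take $c_1$ small enough that $p\ge2$ and $q2^{-p}\le1/4$. Let $L'$ be a global minimizer, which is also stationary. Use the coordinates and notation of Lemma 2 for $L$, and put

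$$
T=G_L\Phi_{L'}G_L^*=U_{L,L'}S(L')U_{L,L'}^*,\qquad \psi=\operatorname{Tr}(\Gamma(T-I)),\qquad \mathcal E=\mathcal E_L\cup\mathcal E_{L'}.
$$

By (3) and Jensen's formula, $\int\log\det T=\log\det S(L')$. Also $\int\operatorname{Tr}(T^{-1}\Psi)=q=\int\operatorname{Tr}\Psi$. Thus

$$
\bar J(L')-\bar J(L)=\int\phi,\qquad \phi:=\log\det T+\operatorname{Tr}\big((T^{-1}-I)\Psi\big). \tag{5}
$$

*Step 1: convexity outside $\mathcal E$.* As a function of $T$, the second derivative of $\phi$ in a Hermitian direction $Q$ is
$$\operatorname{Tr}\big(T^{-1}QT^{-1}QT^{-1}(2\Psi-T)\big).$$
So $\phi$ is strictly convex on $\{0\prec T\prec2\Psi\}$, as in Zwiernik et al. (2017). Whenever $I$ and $T$ both lie in this region, the tangent inequality at $I$ gives

$$
\phi\ge\operatorname{Tr}\big((I-\Psi)(T-I)\big)=-2\operatorname{Re}\psi, \tag{6}
$$

with equality only if $T=I$. By Lemma 2(ii), this applies outside $\mathcal E$. There the eigenvalues of $\Psi$ and $T$ lie in $[0.9,1.11]$, and $|\psi|\le q$.

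*Step 2: logarithmic bounds on $\mathcal E$.* For $|\lambda|<1$, the function $\log|1-\lambda z|$ has squared $L^2$ norm $\frac12\sum_{j\ge1}|\lambda|^{2j}/j^2<1$. By (3) and Assumption 1c, each of $\log\det T$ and $\log\det\Psi$ is therefore a constant plus a function of $L^2$ norm $O(n+q)$. Both are $O(q)$ outside $\mathcal E$, and $|\mathcal E|\le1/2$, so the constants are also $O(n+q)$. Hence

$$
\|\log\det T\|_2+\|\log\det\Psi\|_2=O(n+q).
$$

We have $\phi\ge\log\det T-\operatorname{Tr}\Psi$ and $\int\|\Gamma\|^2\le1$. The Cauchy–Schwarz inequality gives

$$
\int_{\mathcal E}\phi\ge-O(n+q)\,|\mathcal E|^{1/2}. \tag{7}
$$

The largest eigenvalue of $\Psi^{-1}T$ is at most $\det(\Psi^{-1}T)\,(\operatorname{Tr}T^{-1}\Psi)^{q-1}$. Therefore

$$
\log^+\|T\|\le\log^+\operatorname{Tr}\Psi+|\log\det T|+|\log\det\Psi|+q\log^+\operatorname{Tr}(T^{-1}\Psi).
$$

Both traces have integral $q$, and $(\log^+x)^2\le x$, so the right side has $L^2$ norm $O(n+q^2)$. Moreover, $|\psi|\le q\|\Gamma\|\max(1,\|T\|)$ everywhere and $|\psi|\le q$ outside $\mathcal E$. It follows that

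$$
\Lambda:=\int\log^+|\psi/q|=O(n+q^2)\,|\mathcal E|^{1/2}. \tag{8}
$$

*Step 3: an analytic cutoff.* Although $\int\psi=0$, the function $\psi$ may be very large on $\mathcal E$. We truncate it with an outer function, a standard device in Hardy space interpolation (Kislyakov, 1999). Let $o$ be the outer function with boundary modulus $\min(1,q/|\psi|)$ and $o(0)=e^{-\Lambda}$. Then $\|1-o\|_2^2\le2-2e^{-\Lambda}\le2\Lambda$, and $\int o\psi=0$ by Lemma 2(i). Hence

$$
\Big|\int_{\mathcal E^c}\psi\Big|=\Big|\int_{\mathcal E^c}(1-o)\psi-\int_{\mathcal E}o\psi\Big|\le q\sqrt{2\Lambda}+q|\mathcal E|. \tag{9}
$$

Combining (5)–(9) gives
$$\bar J(L)-\bar J(L')\le O(nq^2)\,|\mathcal E|^{1/4}\le O(nq^{9/4})\,2^{-p/4}.$$
Since $2q\le e^{c_1/\delta}$, this is at most $ne^{-c_1/\delta}$ when $c_1$ is small enough. ∎

**Corollary 4 (Local solutions computed from data).** *Under the hypotheses of Theorem 3, the following holds almost surely. If $\hat L_N$ are stationary points of $J_N$ that remain in a compact subset of $\mathcal S$, then $\limsup_N\bar J(\hat L_N)\le\min_{\mathcal S}\bar J+ne^{-c_1/\delta}$.*

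**Proof.** By Lemma 1, every limit point of the sequence is stationary for $\bar J$. Apply Theorem 3. ∎

## 5. False local minimizers

The second main result shows that the factor $n$ in Theorem 3 is unavoidable for every well-damped single-output model of large order.

**Theorem 5 (Arbitrarily bad local minimizers).** *There is an absolute $c_2$ with the following property. Let $q=1$, let $(A,C)$ be any observable pair, and let $L^\star\in\mathcal S$ and $\delta\in(0,1)$ satisfy $\nu\ge e^{c_2/\delta}$. Then there are a rational spectral density $\Phi$ satisfying Assumption 1c and a gain $\hat L\in\mathcal S$ such that*

$$
\nabla\bar J(\hat L)=0,\qquad\nabla^2\bar J(\hat L)\succ0,\qquad \bar J(\hat L)-\bar J(L^\star)\ge\nu\,e^{-c_2/\delta}.
$$

*Moreover, $1-\rho(F_{\hat L})\ge(\eta/n)^{c_2}$.*

We will construct a stationary gain whose residual spectrum $\Psi$ has mean one and an exponentially deep notch on a fixed arc. Since $\int\log\Psi=\int\log\Phi$, the nearly constant spectrum $\Phi$ must then be exponentially smaller than the residual variance. The construction adapts Bernstein–Szegő quadrature (Szegő, 1975). It also uses the classical fact that the partial sums of $\sum_l\sin(l\omega)/l$ are bounded by $2$ in modulus, while their conjugates are unbounded (Zygmund, 1959).

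We need two lemmas, both proved in the Appendix. The first lowers the degree of $a_\star$.

**Lemma 6 (Degree reduction).** *If $\nu\ge10$, there is a real polynomial $\tilde a$ of degree at most $n-\lfloor\nu/6\rfloor$ with $|\tilde a/a_\star-1|\le3e^{-\nu/5}$ on the closed disc. Also, $\tilde a(1/z)\ne0$ for $1-\eta/(4n)\le|z|\le1$.*

The second provides an analytic function that is almost real, equals $1$ at the origin, and has zero real part on an arc. In this section, $p$, $u$ and $y$ denote auxiliary functions. For a large integer $d$ and a number $\varepsilon>0$, set

$$
b=d^{-3},\qquad s(z)=\frac{2-z-z^{-1}}4,\qquad p=\varepsilon\sum_{l=1}^d\frac{s(z^l)}{l\,s(z)},\qquad w=ps\sqrt{1-b^2/s}.
$$

On the circle, $s=\sin^2(\omega/2)$. We call $\{s\ge b^2\}$ the *band* and $\{s<b^2\}$ the *notch*. In the open disc $s\notin[0,1]$. With the principal square root, $w$ is therefore analytic there, except for a pole of order $d$ at $0$, and extends continuously to the circle. Choose $\varepsilon$ so that the constant Laurent coefficient of $w$ is $1$.

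**Lemma 7 (An almost real function).** *We have $\varepsilon\sim2/\log d$ as $d\to\infty$. For large $d$, there is a real odd trigonometric polynomial $u$ of degree at most $d$ such that $m=w+iu$ is analytic in the disc and $m(0)=1$. On the circle, $\varepsilon\le p\le\varepsilon d^2$, $ps\le3$ and $|u|\le3\varepsilon$. On the band, $0\le w\le3$. On the notch, $w$ is purely imaginary and $|w|\le\varepsilon$.*

**Proof of Theorem 5.** Let $d$ exceed a sufficiently large absolute constant, and suppose $\nu\ge d^{12}$. We choose $d$ at the end.

*Step 1: a positive weight.* Put $m'=w-iu$ and

$$
h=1+w^2+u^2,\qquad D=(1+m^2)(1+m'^2)=h^2-4u^2,\qquad K=2hp^2s+\varepsilon^3b^2D.
$$

Since $w^2=p^2s(s-b^2)$, these are real even trigonometric polynomials of degree at most $4d$. On the circle, $h$ and $D$ lie between $1/2$ and an absolute constant, and $\varepsilon^3d^{-6}/2\le K\le K_{\max}=O(d^2)$. The truncated geometric series
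$$Y=K_{\max}^{-1}\sum_{0\le l<d^9}(1-K/K_{\max})^l$$
therefore satisfies $|KY-1|\le\varepsilon$ and $\deg(DY)\le d^{11}$. Define

$$
P=DY|\tilde a|^2>0,\qquad \ell=n+2-\deg P\ge\nu/7.
$$

*Step 2: the gain.* Let $\beta=\sqrt{1-b^2}$, and define $\chi(z)$ in the disc by

$$
\beta^2s(\chi)=s(z)-b^2,\qquad|\chi|<1. \tag{10}
$$

This function is analytic, vanishes at $0$ and extends continuously to the circle. It maps the band once around the circle in the positive direction, with both endpoints sent to $1$. It maps the notch into $(1/3,1)$.

By (10), $P$ is a polynomial in $s(\chi)$ that is positive for $|\chi|=1$. The Fejér–Riesz theorem gives $P=H(\chi)H(1/\chi)$, where $H$ is a real polynomial of degree $\deg P$ without zeros in the closed disc. Put

$$
\xi=\chi^{n+2}\frac{H(1/\chi)}{H(\chi)}=\frac{\chi^{n+2}P}{H(\chi)^2},\qquad M=iu+w\frac{1+\xi}{1-\xi}=m+\frac{2w\xi}{1-\xi}. \tag{11}
$$

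As a function of $\chi$, $\xi$ is a Blaschke product of degree $n+2$ divisible by $\chi^\ell$. On the notch, $0<\xi\le\chi^\ell$. The equation $\xi=1$ has $n+2$ simple roots on the circle, namely $1$ and a conjugation-invariant set $\chi_0,\dots,\chi_n$. Write $\chi_j=\chi(z_j)$, with $z_j$ in the interior of the band.

Since $\ell>d$, the function $M$ is analytic in the disc and $M(0)=1$. Its boundary values are purely imaginary on both the band and the notch. It is bounded near the endpoints of the band, because (10) gives

$$
\frac{w^2}{(1-\chi)^2}=-\frac{\beta^2p^2s}{4\chi}. \tag{12}
$$

By Schwarz reflection, $M$ is rational, with simple poles at the $z_j$ and no others. Comparing residues and using $M(0)=1$, we obtain

$$
M=\sum_{j=0}^n\mu_j\frac{z_j+z}{z_j-z},\qquad \mu_j=\frac{w}{\mathrm d\arg\xi/\mathrm d\omega}\bigg|_{z_j}>0,\qquad\sum_j\mu_j=1. \tag{13}
$$

In particular, $\operatorname{Re}M>0$ in the disc and $M(\infty)=-1$. Hence
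$$\hat a=\tfrac12(1+M)\prod_j(1-\bar z_jz)$$
is a real polynomial of degree at most $n$, with $\hat a(0)=1$ and no zeros in the closed disc. By observability, there is $\hat L\in\mathcal S$ with $a_{\hat L}=\hat a$. Write $M=iy$ on the circle, and define the Blaschke product

$$
\Theta=\frac{1-M}{1+M}=\pm\frac{z^{n+1}\hat a(1/z)}{\hat a(z)}. \tag{14}
$$

Formulas involving $y$ are extended to the points $z_j$ by continuity.

*Step 3: two identities.* On the circle, put

$$
f=\frac{w^2+(y-u)^2}{(1+y^2)p^2s}=\frac{\beta^2(1-\chi)^2}{\chi}\cdot\frac{\xi}{(1-\xi)^2(1+y^2)},\qquad r=\frac{2hp^2s}{D}f. \tag{15}
$$

The second expression for $f$ follows from (11) and (12). Below, $\propto$ means equality up to a nonzero constant. We have $H(\chi)(1-\xi)\propto(1-\chi)\prod_j(\chi-\chi_j)$. Conjugation invariance and (10) give

$$
\chi^{-n-1}\prod_j(\chi-\chi_j)^2\propto\prod_j\big(s(\chi)-s(\chi_j)\big)\propto\prod_j\big(s(z)-s(z_j)\big)\propto\prod_j|z-z_j|^2.
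$$

This yields the first identity,

$$
f=\kappa P/|\hat a|^2, \tag{16}
$$

where the constant $\kappa$ is positive because $f>0$ on the notch. Since $D$ divides $P$ and $\ell\ge4d+2$, both $f|\hat a|^2$ and $r|\hat a|^2$ are trigonometric polynomials of degree at most $n$. By (14), $\Theta f$ and $\Theta r$ are bounded and analytic in the disc.

The second identity is

$$
r\Big(1+\frac{8uy}{h(1+y^2)}\Big)=1+\operatorname{Re}(\Theta\alpha_0), \tag{17}
$$

where

$$
\alpha_0=-t-\frac{4iu(1-m')(m-M)}{(1+M)D},\qquad t=\frac{1-m^2}{1+m^2}.
$$

To verify it, fix $w$ and $u$, treat $y$ as a free real variable, and set $g=\frac{1-m}{1+m}$ and $g'=\frac{1-m'}{1+m'}$. The left side of (17) equals

$$
\frac{\big(1+gg'-g'\Theta-g\Theta^{-1}\big)\big(1+gg'+(g'-g)(\Theta-\Theta^{-1})\big)}{(1+g^2)(1+g'^2)}.
$$

This is a real trigonometric polynomial in $\Theta$ with constant term $1$. Its terms with positive powers of $\Theta$ sum to

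$$
-\Theta\Big(\frac{g}{1+g^2}+\frac{g'(g'-g)(\Theta-g)}{(1+g^2)(1+g'^2)}\Big)=\frac{\Theta\alpha_0}2,
$$

which proves (17).

The function $\alpha_0$ is bounded and analytic in the disc. Indeed, $|\operatorname{Im}m|\le4\varepsilon$ there by the maximum principle, so $t$ is bounded and analytic. In the other term, $m-M=-2w\xi/(1-\xi)$. By (11), $\xi/D$ is analytic and vanishes at $0$ to order at least $\ell>3d$, which cancels the poles of $u$, $m'$ and $w$. Finally, $(m-M)/(1+M)=(1+m)/(1+M)-1$ is bounded.

Setting $u=0$ in the expression for $r$ in terms of $w,u,y$ gives $1-t_0\operatorname{Re}\Theta$, where $t_0=(1-w^2)/(1+w^2)$. Since $|u|\le3\varepsilon$ and $-\varepsilon^2\le w^2\le9$, we have $t=t_0+O(\varepsilon)$. Uniformly on the circle,

$$
\alpha_0=-t+O(\varepsilon),\qquad r=1-t\operatorname{Re}\Theta+O(\varepsilon),\qquad|t|\le1+O(\varepsilon). \tag{18}
$$

*Step 4: the spectrum.* For a parameter $\gamma\in(0,1)$, define

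$$
\alpha=\alpha_0+\Theta(\varepsilon^3b^2f-2\gamma r),\qquad\Psi=1+\operatorname{Re}(\Theta\alpha),\qquad\Phi=\Psi\,|\hat a|^2/|a_\star|^2.
$$

The function $\alpha$ is bounded and analytic. By (17), $\Psi$ is rational and even, and

$$
\Psi=r\big(1+O(\varepsilon+\gamma)\big)+\varepsilon^3b^2f\operatorname{Re}(\Theta^2).
$$

On the band, $p^2s\ge\varepsilon^2b^2$, so $\varepsilon^3b^2f=O(\varepsilon)r$. On the notch, $\xi\le\chi$ and (12) give $|y-u|\le2|w|/(1-\chi)\le2pb=O(\varepsilon)$. Hence $\operatorname{Re}(\Theta^2)=1+O(\varepsilon)$ there. In both cases,
$$\Psi=(r+\varepsilon^3b^2f)\big(1+O(\varepsilon+\gamma)\big).$$
By (16), $r+\varepsilon^3b^2f=Kf/D=\kappa KY|\tilde a|^2/|\hat a|^2$. Step 1 and Lemma 6 now give

$$
\Phi=\kappa\big(1+O(\varepsilon+\gamma)\big). \tag{19}
$$

*Step 5: local optimality.* On the notch, (15) and $\xi\le\chi$ give $f\le1$. So $\varepsilon^3b^2f=O(\varepsilon)$ on the whole circle. By (18),

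$$
\alpha=-(1-\gamma)t+\Theta\alpha_1+O(\varepsilon),\qquad\alpha_1=\gamma(t\Theta-2), \tag{20}
$$

where $\alpha_1$ is analytic and the implied constant does not depend on $\gamma$.

For $Z=zC(I-zF_{\hat L})^{-1}\Delta$, we have

$$
S(\hat L+\Delta)=\int\frac{\Psi}{|1+Z|^2}=\int\Psi\big(1-2\operatorname{Re}Z+|Z|^2+2\operatorname{Re}(Z^2)\big)+o(\|\Delta\|^2).
$$

The polynomial $\hat aZ$ contains only the powers $z,\dots,z^n$. By (14), both $Z$ and $\Theta\bar Z$ are therefore analytic and vanish at $0$. Inserting $\Psi=1+\operatorname{Re}(\Theta\alpha)$ gives

$$
S(\hat L+\Delta)=1+\int|Z|^2+\operatorname{Re}\int\alpha\Theta\bar Z^2+o(\|\Delta\|^2).
$$

Thus $\bar J(\hat L)=0$ and $\nabla\bar J(\hat L)=0$. Since $\int\alpha_1(\Theta\bar Z)^2=0$, (18) and (20) show that the quadratic term is at least $(\gamma-O(\varepsilon))\int|Z|^2$. Choose $\gamma$ to be a sufficiently large absolute multiple of $\varepsilon$. By observability $Z\ne0$ whenever $\Delta\ne0$, so the Hessian is positive definite.

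*Step 6: the cost.* On the arc $|\omega|\le b$, we have $s\le b^2/4$. Equation (10) gives $(1-\chi)^2\ge3\chi b^2$, so $\chi\le1-b$ and $\xi\le e^{-b\ell}\le1/2$. By (15), $f\le16b^2e^{-b\ell}$. Since $K/D=O(1)$ on the notch, $\Psi\le e^{-b\ell}$ on this arc. Elsewhere $\Psi=O(1)$. By (19) and Jensen's formula,

$$
\bar J(L^\star)=\log\int\Phi=\int\log\Psi+O(\varepsilon)\le-\frac{b^2\ell}{\pi}+O(1)\le-\frac{\nu}{d^7}.
$$

Finally, take $d=\lceil e^{k_1/\delta}\rceil$ with $k_1$ a large absolute constant. Then (19) shows that $\Phi$ is positive and satisfies Assumption 1c with $S^\star=\kappa$. For $c_2$ large enough, the hypothesis gives $\nu\ge d^{12}$, and $d^{-7}\ge e^{-c_2/\delta}$. The bound on $\rho(F_{\hat L})$ is proved in the Appendix. ∎

Theorems 3 and 5 together give (1).

**Corollary 8 (Persistence in the sample criterion).** *In the setting of Theorem 5, generate data by $x_{k+1}=Ax_k+Bu_k+L^\star e_k$ and $y_k=Cx_k+e_k$, where $x_0=\hat x_0$ and $e_k$ is zero-mean stationary Gaussian with spectrum $\Phi$. Almost surely, for all large $N$, $J_N$ has a strict local minimizer $\hat L_N$, with $\hat L_N\to\hat L$.*

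**Proof.** Here $e_k(L^\star)=e_k$, and this process is ergodic, so Lemma 1 applies. A minimizer with positive definite Hessian persists under small $C^2$ perturbations. ∎

**A moving average example.** Let $(A,C)$ be a shift register, with $B=0$ and $L^\star=0$. Tuning $L$ then means fitting an MA($n$) model, and $\nu=n$. For every $\delta$ and all large $n$, there is a process whose spectrum is flat to within $\delta$ and whose MA($n$) fit has an exponentially bad strict local minimizer. Its error variance is at least $\exp(ne^{-c_2/\delta})$ times that of the trivial prediction $\hat y_k=0$.

**The critical mismatch.** Consider single-output models with a fixed margin $\eta$ and $n\to\infty$. If $\delta\le c_1/(2\log n)$, every stationary point is optimal to within $1/n$. If $\delta\ge2c_2/\log n$, a local minimizer can have $e^{\eta\sqrt n}$ times the optimal variance. The transition between these two behaviours takes place within a constant factor in $\delta$.

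## 6. Extensions

If the margin $\eta$ is taken into account, the proof of Theorem 3 also yields exact unimodality, for any number of outputs.

**Proposition 9 (Uniqueness).** *There is an absolute $c_3>0$ such that, under Assumption 1 with $\delta\log(2nq/\eta)\le c_3$, the function $\bar J$ has exactly one stationary point in $\mathcal S$.*

**Proof.** Let $L$ be stationary, and choose coordinates with $S^\star=I$. Let $\mu=\max\|\Phi_L\|$, attained at some point of the circle with unit eigenvector $v$. Put $\varphi=v^*\Phi_Lv$.

Since $G_L^{-1}=U_{L^\star,L}$, the rational function $\mathcal B\varphi$ has no pole in the closed disc. By (4), the maximum principle and reflection, $|\varphi|\le2\mu$ within distance $\eta/(4n)$ of the circle. Cauchy's estimate gives $|\varphi'|\le8n\mu/\eta$ on the circle. Hence $\varphi\ge0.9\mu$ on an arc of measure $\eta/(80\pi n)$.

For small $c_3$, this measure exceeds $|\mathcal E_L|$. Lemma 2(ii) then gives $0.9\mu\le1/(0.95(1-\delta))$, so $\Phi_L\prec2\Phi$ on the whole circle. The same holds for a global minimizer $L'$.

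Now return to the notation of Theorem 3. Inequality (6) holds on the whole circle, and $\int\psi=0$, so (5) forces $T=I$. Then $U_{L,L'}^{-1}=S(L')U_{L,L'}^*$ is both analytic and anti-analytic, which gives $U_{L,L'}=I$. Observability implies $L=L'$. ∎

A fitted filter is often validated by checking that its residual autocorrelations are small. The false minimizers of Theorem 5 have this property.

**Proposition 10 (Nearly white residuals).** *Under Assumption 1, let $L\in\mathcal S$ be stationary, with $S(L)=I$. Then the residual autocorrelations $\Psi_j=\int z^{-j}G_L\Phi G_L^*$ satisfy*
$$\sum_{j\ne0}\operatorname{Tr}(\Psi_j^\top\Psi_j)\le\frac{q\delta^2}{1-\delta^2}.$$

**Proof.** By Lemma 2(i), $\Psi-I$ is orthogonal in $L^2$ to $R-I$, where $R=G_LS^\star G_L^*$. Thus $\|\Psi-I\|_2\le\|\Psi-R\|_2\le\delta\|\Psi\|_2$. Now use $\|\Psi\|_2^2=q+\|\Psi-I\|_2^2$ and Parseval's identity. ∎

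## 7. Conclusion

Under a small spectral mismatch $\delta$, the worst loss of a locally optimal Kalman gain is $ne^{-\Theta(1/\delta)}$ on the logarithmic scale, for every well-damped single-output model of large order. The upper bound also holds with several outputs and without any stability margin. Local gain tuning is therefore very robust at a fixed order, but no positive level of mismatch is harmless at all orders.

The constants have not been optimized, and the construction needs very large orders when $\delta$ is small. It uses a worst-case spectrum and does not estimate the basin of attraction of the false minimizer. Typical perturbations, the exact constant in the exponent, and multi-output criteria with a fixed weighting matrix remain to be studied.

## References

Åström, K.J. and Söderström, T. (1974). Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. *IEEE Transactions on Automatic Control*, 19(6), 769–773.

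Belabbas, M.A. and Olshevsky, A. (2025). Interpretable gradient descent for Kalman gain. arXiv:2507.14354.

Kabaila, P. (1983). Parameter values of ARMA models minimising the one-step-ahead prediction error when the true system is not in the model set. *Journal of Applied Probability*, 20, 405–408.

Kislyakov, S.V. (1999). Interpolation of $H^p$-spaces: some recent developments. *Israel Mathematical Conference Proceedings*, 13, 102–140.

Lax, P.D. (1959). Translation invariant spaces. *Acta Mathematica*, 101, 163–178.

Ljung, L. (1999). *System Identification: Theory for the User*, 2nd edition. Prentice Hall.

Randrianantoanina, N. (1998). Hilbert transform associated with finite maximal subdiagonal algebras. *Journal of the Australian Mathematical Society, Series A*, 65, 388–404.

Simpson, L. and Diehl, M. (2026). Identification of a Kalman filter: consistency of local solutions. arXiv:2601.04198.

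Stoica, P. and Söderström, T. (1982). Uniqueness of prediction error estimates of multivariable moving average models. *Automatica*, 18, 617–620.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Talebi, S., Taghvaei, A., and Mesbahi, M. (2023). Data-driven optimal filtering for linear systems with unknown noise covariances. arXiv:2305.17836.

Tanaka, M. (n.d.). Misspecified MA(2) model fitting to a data from Gaussian MA(q) process. Senshu University Institutional Repository, record 7665.

Zheng, Y. and Tang, Y. (2026). No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875.

Zwiernik, P., Uhler, C., and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. *Journal of the Royal Statistical Society, Series B*, 79, 1269–1292.

Zygmund, A. (1959). *Trigonometric Series*, 2nd edition. Cambridge University Press.

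## Appendix A. Technical proofs

**Proof of Lemma 1.** Write $G_L=\sum_jG_j(L)z^j$, and set $e_k=0$ for $k<0$. The sample covariance in $J_N$ equals

$$
\sum_{j,l\ge0}G_j(L)\Big(\frac1N\sum_{k=1}^Ne_{k-j}e_{k-l}^\top\Big)G_l(L)^\top.
$$

On a compact subset of $\mathcal S$, the matrices $G_j(L)$ and their first two derivatives decay geometrically in $j$, uniformly in $L$. Almost surely, each bracket converges. All brackets are bounded by $\sup_N\frac1N\sum_{k=0}^N\|e_k\|^2<\infty$. Dominated convergence gives uniform $C^2$ convergence to $S(L)$. Since $G_L(0)=I$,

$$
(1+\delta)S(L)\succeq\int G_LS^\star G_L^*\succeq S^\star, \tag{A.1}
$$

so the convergence passes to the log-determinant.

Along a minimizing sequence, $\det S(L)$ is bounded. By (A.1), both $S(L)$ and the $H^2$ norm of $G_L$ are then bounded. Hence each Taylor coefficient $CF_{L^\star}^j(L-L^\star)$ of $G_L^{-1}$ is bounded along the sequence, and observability shows that $L$ is bounded.

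At a limit point $L$, Fatou's lemma applied to the Taylor coefficients gives $G_L\in H^2$. Being rational, $G_L$ has no pole in the closed disc. Since $\det G_L=a_\star/a_L$ and $a_\star$ has no zero there, $L\in\mathcal S$. By continuity, $L$ is a minimizer. ∎

**Proof of Lemma 6.** Put $j=\lfloor\nu/6\rfloor$ and $\sigma=e^{-\nu/5}<1/6$. Let $\|\cdot\|_{\ell^1}$ be the sum of the moduli of the coefficients. On $|z|=1/2$, each factor of $\mathcal B$ has modulus at most
$$\frac{1+2|\lambda_i|}{2+|\lambda_i|}\le e^{-(1-|\lambda_i|)/3}.$$
By Cauchy's estimate, the moduli of the first $j$ Taylor coefficients of $\mathcal B$ sum to at most $2^je^{-\nu/3}\le\sigma$.

For a real polynomial $g$ of degree less than $j$, write $\mathcal B\bar g=\varphi+\bar g_1$ on the circle, with $\varphi=\mathsf P(\mathcal B\bar g)$. Then $g_1$ is a polynomial that depends linearly on $g$, and $\|g_1\|_{\ell^1}\le\sigma\|g\|_{\ell^1}$. The equation

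$$
g=\mathcal B(1+g_1)\pmod{z^j}
$$

is a fixed-point equation for a contraction of ratio at most $\sigma^2$. Its solution has $\|g\|_{\ell^1}\le2\sigma$, so $|\varphi|\le3\sigma$ on the closed disc.

The functions of the form (polynomial of degree at most $n$)$/a_\star$ form a space that contains $\mathcal B$ and is invariant under the backward shift. This space therefore contains $\varphi$. So $\tilde a=a_\star(1-\varphi)$ is a real polynomial of degree at most $n$, and

$$
z^n\tilde a(1/z)/a_\star(z)=\mathcal B(1+g_1)-g.
$$

The right side vanishes to order at least $j$ at $0$, so $\deg\tilde a\le n-j$. It differs from $\mathcal B$ by at most $3\sigma<1/2$ on the circle, and hence in the disc. The last claim follows from (4). ∎

**Proof of Lemma 7.** The function $s(z^l)/s(z)$ is a trigonometric polynomial of degree $l-1$ with values in $[0,l^2]$, and it equals $1$ for $l=1$. Thus $\varepsilon\le p\le\varepsilon d^2$. Also

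$$
ps=\varepsilon\sum_{l=1}^d\frac{1-\cos l\omega}{2l}.
$$

On the band, $w=p\sqrt{s(s-b^2)}\in[0,ps]$. On the notch, $w=\pm ip\sqrt{s(b^2-s)}$, so $|w|\le pb^2\le\varepsilon$. In both cases $|w-ps|\le pb\le\varepsilon/d$.

Write $w=\sum_{l\ge-d}w_lz^l$, with real coefficients, and let $H_d=\sum_{l\le d}1/l$. The last estimate gives

$$
|w_0-\varepsilon H_d/2|\le\varepsilon/d,\qquad|w_{-l}+\varepsilon/(4l)|\le\varepsilon/d\quad(1\le l\le d).
$$

The normalization $w_0=1$ yields $\varepsilon\sim2/\log d$, and $ps\le\varepsilon H_d\le3$ for large $d$.

Set $u=2\sum_{l=1}^dw_{-l}\sin l\omega$. Then $iu=\sum_{l=1}^dw_{-l}(z^l-z^{-l})$ cancels the pole of $w$, and $m(0)=w_0=1$. Finally,
$$|u|\le\frac\varepsilon2\Big|\sum_{l=1}^d\frac{\sin l\omega}{l}\Big|+2\varepsilon\le3\varepsilon.\qquad∎$$

**Proof of the stability margin in Theorem 5.** The trigonometric polynomial $DY$ has degree $d^{O(1)}$, and its values on the circle lie between $d^{-O(1)}$ and $d^{O(1)}$. Bounding its derivative shows that it has no zero within distance $d^{-O(1)}$ of the circle. By Lemma 6 and $d\le n$, every zero $z$ of $P$ in the disc therefore satisfies $1-|z|\ge(\eta/n)^{O(1)}$.

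The nonzero zeros of $\xi$, as a function of $\chi$, are the corresponding points $\chi(z)$. The Schwarz lemma gives $|\chi(z)|\le|z|$. On the circle, the derivative of a Blaschke product with zeros $\zeta_l$ is bounded by $\sum_l2/(1-|\zeta_l|)$. Hence

$$
\tau:=\max_{|\chi|=1}|\mathrm d\xi/\mathrm d\chi|\le(n/\eta)^{O(1)}.
$$

The points $1,\chi_0,\dots,\chi_n$ are separated by angles of at least $2\pi/\tau$. On the band, write $\chi=e^{i\theta}$, with $\omega,\theta\in[0,2\pi]$. Equation (10) becomes $\beta\cos(\theta/2)=\cos(\omega/2)$. Between the first and last of the $z_j$, it follows that
$$\mathrm d\omega/\mathrm d\theta\ge\beta\sin(\theta/2)\ge1/\tau,\qquad w=p\sqrt s\,\beta\sin(\theta/2)\ge\varepsilon b/\tau.$$
So the weights $\mu_j$ in (13) and the mutual distances of the $z_j$ are all at least $\varsigma:=\varepsilon b/\tau^3\ge(\eta/n)^{O(1)}$.

Let $\lambda$ be an eigenvalue of $F_{\hat L}$. By (14), $M(\lambda)=1$. Let $\varrho$ be the distance from $\lambda$ to the nearest $z_j$. If $\varrho\le\varsigma^2/8$, the corresponding term of (13) has modulus at least $8/\varsigma$, while the other terms sum to at most $4/\varsigma$ in modulus. This contradicts $M(\lambda)=1$, so $\varrho>\varsigma^2/8$.

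Taking real parts in (13) gives $1\le(1-|\lambda|^2)/\varrho^2$. Therefore $1-|\lambda|\ge\varsigma^4/128\ge(\eta/n)^{c_2}$, after enlarging $c_2$ if necessary. ∎
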